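# A ladder of scaling regimes in the stabilized supralinear network

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stabilized supralinear network, each firing rate is a power $n>1$ of the cell's net input. The standard scaling argument gives responses that grow as $c^n$ at weak contrast $c$ and as $c$ at strong contrast. We ask which other power laws are possible when the wiring is prescribed but the weights are not finely tuned. For any finite wiring diagram and almost all weights, we prove that at high contrast each steady-state rate is zero, or is constant and cut off from the stimulus, or grows as $c^{n^k}$ for an integer $k$. A spanning-tree criterion determines which combinations of growth exponents a diagram supports, and every $k$ occurs in a stable network obeying Dale's law. For a fixed network size, we also bound the range of finite contrasts over which other exponents can survive independent random errors in the weights.

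Negative $k$ gives responses that remain sublinear at arbitrarily high contrast. For almost all weights, a stable state whose growth exponents are exactly $1$ and $1/n$ must ring, with frequency of order $c^{(n^2-1)/(2n^2)}$ and damping ratio tending to zero. A common idealization of the circuit of excitatory, PV and SOM cells is an example, and we give its conditions for stability. We show by examples that ringing can be avoided through fine tuning or through the presence of a third exponent.

## 1. Introduction

Responses in sensory cortex often grow supralinearly with weak input and sublinearly with strong input. Ahmadian, Rubin and Miller (2013) showed how this change can arise in a recurrent circuit whose neurons all have an expansive, power-law input-output function. Their stabilized supralinear network (SSN) has since been used to explain normalization, surround suppression and the contrast dependence of gamma oscillations (Rubin et al., 2015; Holt et al., 2024; reviewed in Ahmadian & Miller, 2021).

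Their analysis rests on a scaling argument. At weak contrast, rates inherit the single-cell exponent $n$. At strong contrast, recurrent input must cancel feedforward input, so rates become linear in $c$, with a correction of order $c^{1/n}$. The authors note one escape from this argument, a singular weight matrix, and set it aside as fine tuning. In their two-population model the excitatory rate accordingly ends by growing linearly or by falling to zero.

A missing connection, however, requires no tuning, and cortex has systematic gaps in its wiring. Somatostatin-expressing (SOM) interneurons receive little inhibition from one another or from parvalbumin-expressing (PV) cells (Pfeffer et al., 2013), and in the upper layers they receive little feedforward drive (Adesnik et al., 2012). This suggests a question. If we may choose which connections exist, but cannot tune their strengths, which power laws can the contrast response follow?

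Earlier work has concentrated on two populations or on the linear regime. Kraynyukova and Tchumatchenko (2018) classified the steady states of the two-population SSN. Baker et al. (2020) extended the balanced state of van Vreeswijk and Sompolinsky (1998) to allow silent cells, with active rates still linear in input strength. Circuits with several interneuron types have been studied by simulation, linearization, fitting to data and balanced-state theory (Litwin-Kumar et al., 2016; Mahrach et al., 2020; Millman et al., 2020; Palmigiano et al., 2020). We know of no classification of the scaling regimes for general wiring.

Here we give one. The possible growth exponents form the ladder
$$\ldots,\ n^{-2},\ n^{-1},\ 1,\ n,\ n^2,\ \ldots,$$
of which the two familiar regimes are adjacent rungs. We determine which rungs a circuit can reach, and how much precision is needed to stay between rungs. We then study the dynamics on the first sublinear rung.

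Several ideas come from other fields. Sorting solutions by their dominant terms is standard for biochemical networks (Savageau et al., 2009; Radulescu et al., 2015). Constructing positive solutions from pairs of terms of opposite sign is Viro's method (Sturmfels, 1994). That strong negative feedback inverts the element in its feedback path goes back to Black (1934). Our eigenvalue analysis uses Newton polygons, as in the study of high-gain root loci and matrix perturbations (Kouvaritakis & Shaked, 1976; Akian et al., 2004).

## 2. Setup: Equations and Wiring Diagrams

We consider $N$ cells with rates $r_i\ge0$ obeying
$$\tau_i\frac{dr_i}{dt}=-r_i+[u_i]_+^n,\qquad u_i=\sum_{j=1}^N W_{ij}r_j+cg_i. \tag{1}$$
Here $n>1$ is any real number, $c>0$, $g_i\ge0$ and $\tau_i>0$. The prefactor of the power law has been absorbed into $W$ and $g$. A cell may stand for a population, in which case $W_{ii}$ is the coupling within that population.

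A *wiring diagram* specifies which entries of $W$ and $g$ are nonzero, and their signs. The *weights* are the magnitudes of these entries, and "almost all" refers to Lebesgue measure on them. A diagram obeys Dale's law if no column of $W$ contains both signs. We assume this only where stated.

We treat the stimulus as node $0$, with $r_0=c$ and $W_{i0}=g_i$. At a steady state, every *active* cell ($r_i>0$) satisfies
$$\sum_{j=0}^N W_{ij}r_j-r_i^{1/n}=0. \tag{2}$$
The nonzero summands are the *terms* of equation $i$. The term $W_{ij}r_j$ belongs to node $j$. The *root term* $-r_i^{1/n}$ belongs to node $i$.

The Jacobian of the dynamics is
$$\mathcal J=T^{-1}(\Phi W-\mathbf 1),\qquad T=\operatorname{diag}(\tau_i),\qquad \Phi=\operatorname{diag}\big(nr_i^{1-1/n}\big). \tag{3}$$
A steady state is *regular* if $\mathcal J$ is invertible, and *stable* if all its eigenvalues have negative real part. At a regular steady state, each active cell has a *local exponent* $s_i=d\log r_i/d\log c$. We write $x\sim y$ if $x/y\to1$ as $c\to\infty$, and $x\asymp y$ if $x/y$ eventually stays between positive constants.

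We will often keep only some terms of Eq. 2. A *truncation* consists of a set $A$ of active cells and a choice of at least two terms from each of their equations. Each truncated equation contains a weight that appears in no other, and its derivative with respect to that weight is nonzero. There are finitely many truncations. The parametric form of Sard's theorem therefore shows that, for almost all weights, every truncation has the following properties.

- **(G1)** With $c=1$, its Jacobian with respect to $(r_i)_{i\in A}$ is invertible at every positive solution.
- **(G2)** With $c$ as a further unknown, its Jacobian has rank $|A|$ at every positive solution.

We call such weights *generic*.

Finally, we need three facts that exclude pathological dependence on $c$. A set or function is *definable* if it can be described by a finite formula built from real constants, sums, products, inequalities, the function $[x]_+^n$, logical connectives and quantifiers over real numbers.

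- **(D1)** In a definable family of sets, the number of connected components is bounded. This remains true if formulas may also use the exponential function (Wilkie, 1996; van den Dries, 1998).
- **(D2)** If a definable set of pairs $(c,r)$ has points with arbitrarily large $c$, it contains the graph of a continuous definable function on some $(c_0,\infty)$. If it has finitely many points at each large $c$, it is eventually a finite disjoint union of such graphs (van den Dries, 1998).
- **(D3)** A definable function of $c$ is either eventually zero or asymptotic to $ac^\rho$, with $a\ne0$ and $\rho$ real (C. Miller, 1994).

A *branch* will mean a continuous family of steady states defined for all large $c$.

## 3. Scaling at High Contrast

In this section we find all the ways in which steady states can scale for generic weights. The terms that dominate an equation must share an exponent. Two inputs that cancel therefore tie their sources to the same exponent, while an uncancelled input ties its source and target to exponents that differ by a factor $n$. We will see that every growing cell must be connected to the stimulus by such ties.

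### 3.1 The ladder of exponents

**Result 1.** *For any wiring diagram and generic weights, all steady states at sufficiently large $c$ are regular, and they form finitely many branches (possibly none). On each branch, every cell is of one of three kinds:*

1. *silent: $r_i=0$ for all large $c$;*
2. *constant: $r_i$ is positive and independent of $c$ for all large $c$, $g_i=0$, and every active cell projecting to $i$ is also constant;*
3. *growing: $r_i\sim a_ic^{n^{k_i}}$, with $a_i>0$ and $k_i$ an integer.*

We call $k_i$ the *rung* of a growing cell and put the stimulus on rung $0$.

To prove this, consider first a definable branch. By (D3), each cell is eventually silent or satisfies $r_i\sim a_ic^{\rho_i}$ with $a_i>0$. Set $a_0=\rho_0=1$. For an active cell $i$, let $m_i$ be the largest exponent among the terms of its equation, and call the terms with that exponent *leading*. There are at least two, because the terms sum to zero. Dividing Eq. 2 by $c^{m_i}$ and letting $c\to\infty$ gives the *leading equations*
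$$G_i(a)\equiv\sum_{j:\ \rho_j=m_i}W_{ij}a_j-\chi_i\,a_i^{1/n}=0, \tag{4}$$
where $\chi_i=1$ if the root term is leading and $\chi_i=0$ otherwise. This is a truncation at $c=1$. By (G1), $\partial G/\partial a$ is invertible, so the solution $a$ is isolated.

Let $\Lambda=\{n^k:k\in\mathbb Z\}$. For $z>0$, replace $a_j$ by $z^{\rho_j}a_j$ for every $j$ with $\rho_j\notin\Lambda$. A term's exponent lies in $\Lambda$ exactly when its node's exponent does. Hence an equation with $m_i\in\Lambda$ is unchanged, and an equation with $m_i\notin\Lambda$ is multiplied by $z^{m_i}$. We obtain a solution of Eq. 4 for every $z$. Since $a$ is isolated, every exponent outside $\Lambda$ must be zero.

Now let $Z$ be the set of active cells with exponent zero. Their amplitudes appear only in leading equations with $m_i=0$. Each such equation belongs to a cell of $Z$, because $m_i\ge\rho_i/n$. Invertibility requires at least $|Z|$ such equations, so every cell of $Z$ has $m_i=0$. These cells therefore receive nothing from the stimulus or from growing cells. Their exact equations coincide with their leading equations, which form a closed system with the isolated solution $a_Z$. Since their rates converge to $a_Z$, they eventually equal it.

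It remains to account for all steady states. Differentiate Eq. 2 with respect to $\log r_j$ and divide row $i$ by $c^{m_i}$. The resulting matrix converges to $\partial G/\partial\log a$, so the active block of $\mathcal J$ is eventually invertible. Silent cells have zero gain, so every definable branch is eventually regular. By (D2), there can then be no irregular steady states at large $c$. Regular steady states are isolated, so by (D1) there are finitely many at each large $c$. By (D2) they form finitely many definable branches. This proves Result 1.

The passage to Eq. 4 can be reversed. Suppose we assign positive exponents to all cells and find a positive solution of the corresponding leading equations with invertible Jacobian. Substituting $r_i=a_ic^{\rho_i}$ in Eq. 2 and dividing by $c^{m_i}$ gives Eq. 4, plus smooth functions of $a$ multiplied by negative powers of $c$. The implicit function theorem then yields a branch with these exponents.

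In sum, for generic weights, a cell that the stimulus reaches through active cells cannot saturate, grow logarithmically, or fade gradually to zero. If its rate stays bounded along a branch, then at a finite contrast it is silenced or loses its connection to the stimulus.

### 3.2 Which rungs can a given circuit reach?

Assign an integer $k_i$ to each cell, with $k_0=0$. The term $W_{ij}r_j$ then has rung $k_j$, the root term has rung $k_i-1$, and the leading terms of an equation are those of highest rung. We say that the assignment has a *tree* if the following choice is possible:

> From each of the $N$ equations choose one positive and one negative leading term, and draw an edge between the nodes to which they belong. These $N$ edges form a spanning tree on $\{0,1,\ldots,N\}$.

This condition involves neither the weights nor $n$.

**Result 2.** *For a given diagram and assignment of rungs to all its cells, the following are equivalent:*

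1. *a branch with these rungs exists for a set of weights of positive measure;*
2. *such a branch exists for a nonempty open set of weights;*
3. *the assignment has a tree.*

*For generic weights, the growing cells of any branch have a tree in the diagram restricted to them.*

Suppose first that a branch exists for generic weights. The leading equations of the growing cells involve only growing cells and the stimulus, so we may ignore the other cells. For a leading term $\alpha$, let $t_\alpha$ be its value in Eq. 4 and let $v_\alpha$ be the gradient of $\log|t_\alpha|$ with respect to $\log a$. Thus $v_\alpha$ is the unit vector $e_j$ for an input from cell $j$, is $e_i/n$ for the root term, and is $0$ for the stimulus.

In equation $i$ the positive terms sum to some $t>0$ and the negative terms sum to $-t$. Row $i$ of $\partial G/\partial\log a$ is therefore
$$\sum_\alpha t_\alpha v_\alpha=\frac1t\sum_{t_\alpha>0}\ \sum_{t_\beta<0}t_\alpha|t_\beta|\,(v_\alpha-v_\beta).$$
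The determinant is nonzero and linear in each row. Hence we can choose one pair $(\alpha,\beta)$ per equation so that the rows $v_\alpha-v_\beta$ are independent. If the resulting graph had a component not containing $0$, these rows would all annihilate the vector equal to $\rho_j$ on that component and zero elsewhere. The graph is thus connected. It has one edge fewer than it has nodes, so it is a tree. This proves the last statement, and that (1) implies (3).

Conversely, given a tree, set the weights in its chosen terms to $1$ and all others temporarily to $0$. Then $a=(1,\ldots,1)$ solves Eq. 4. The Jacobian is invertible, since a vector in its kernel is forced to vanish node by node as we move out from $0$ along the tree. The solution persists for all nearby weights, including an open set on which every weight is positive. Section 3.1 continues it to a branch. So (3) implies (2), which implies (1).

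We call a growing cell *unbalanced* if its root term is leading, that is, if its net input is comparable to its largest single input. All growing inputs to such a cell come from lower rungs. In particular it has no self-connection, and if $k_i\le0$ it receives no stimulus.

An edge of the tree changes rung only if it uses a root term. It then joins an unbalanced cell to one of that cell's positive inputs, one rung below. Following the path from the stimulus to a given cell yields three restrictions for generic weights:

- A cell on rung $k$ requires at least $|k|$ cells without self-connections.
- If some cell is on a negative rung, there is an unbalanced cell on rung $0$.
- Under Dale's law, a cell on rung $k<0$ requires an excitatory cell on each of the rungs $-1,\ldots,k$. With a single excitatory population, the only possible sublinear growth exponent is therefore $1/n$.

Every rung occurs in a stable network obeying Dale's law. A feedforward chain of $k$ excitatory cells reaches rung $k$. To descend, take a chain of E/I pairs with positive weights,
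$$u_{E_l}=w_l\,r_{E_{l-1}}-w_l'\,r_{I_l},\qquad u_{I_l}=w_l''\,r_{E_l},\qquad r_{E_0}=c. \tag{5}$$
Its unique steady state satisfies
$$r_{E_l}^{1/n}+w_l'\,(w_l''r_{E_l})^n=w_l\,r_{E_{l-1}},$$
so $E_l$ is on rung $-l$ and $I_l$ is on rung $1-l$. The Jacobian is block triangular, and each $2\times2$ block has negative trace and positive determinant. The state is thus stable for all weights, time constants and contrasts.

### 3.3 Comparison to the balanced network

If every cell has a self-connection, all growing cells are on rung $0$. Writing $A$ for the set of these cells, Eq. 4 becomes
$$a_A=-W_{AA}^{-1}g_A.$$
The linear part of the input to each silent cell must be nonpositive. These are the semi-balanced equations of Baker et al. (2020). When all cells grow, they give the leading term found by van Vreeswijk and Sompolinsky (1998) and Ahmadian et al. (2013).

Results 1 and 2 thus justify the usual scaling argument in any dimension, for almost all weights, provided every population connects to itself. Other exponents require a population that does not.

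## 4. Scaling over a Finite Range of Contrast

Real inputs have a limited range, and a network whose weights differ greatly in size might approach its limit only at enormous contrasts. Here we show that the ladder also governs finite contrasts, with a bound that does not depend on the nominal weights.

Suppose the logarithms of the weights are independent random variables with densities at most $1/\eta$, where $0<\eta\le1$. For example, we may start from any nominal weights and add to each logarithm an error uniform on an interval of length $\eta$. Call a contrast *$\varepsilon$-anomalous* if some regular steady state at that contrast has an active cell whose local exponent is farther than $\varepsilon$ from
$$\{0\}\cup\{n^k:|k|\le N\}.$$

**Result 3.** *There is a constant $C$, depending only on $N$ and $n$, such that for all $\varepsilon,\delta\in(0,1)$ the following holds with probability at least $1-\delta$. On the whole $\log c$ axis, the $\varepsilon$-anomalous contrasts form at most $C$ intervals, of total length at most*
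$$\frac C\varepsilon\,\log\frac{C}{\eta\delta}. \tag{6}$$

The bound on the number of intervals is (D1). To bound their length, fix $0<\kappa\le1/(2N+4)$. Call a term *major* if its magnitude is at least $\kappa$ times the largest in its equation. An equation has at most $N+2$ terms, so at least two are major. Each steady state thus determines a truncation.

For a truncation with active set $A$, consider vectors $v=(v_j)_{j\in A\cup\{0\}}$. Give the term $W_{ij}r_j$ the slope $v_j$ and the root term the slope $v_i/n$. Let $V$ be the space of vectors for which the retained terms of each equation have equal slopes. We proceed in three steps, in which all constants depend only on $N$ and $n$.

*First, truncations with $\dim V\ge2$ are unlikely to occur at any contrast.* Let $Y$ be the set of log-weights for which such a truncation has an exact positive solution $(c,r)$. At a solution, $V$ lies in the kernel of the Jacobian in logarithmic variables. By (G2), $Y$ has measure zero.

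Suppose a steady state has this truncation. Dropping the minor terms leaves an error of at most $(N+2)\kappa\le1/2$ times the largest term in each equation. We can remove the error by rescaling the weight in that term or, if it is the root term, by rescaling the other retained terms together. Hence the log-weights are within $\kappa'=2(N+2)\kappa$ of $Y$ in the maximum norm.

We estimate the probability of this neighborhood by a standard argument (cf. Yomdin & Comte, 2004). Thicken $Y$ by $[-\kappa',\kappa']$ in one coordinate at a time. At each stage, by (D1), a line in that coordinate direction meets the current set in at most $B$ intervals, for a constant $B$. Thickening adds length at most $2B\kappa'$ on the line, and so adds probability at most $2B\kappa'/\eta$. Summing over coordinates and truncations gives probability at most $C_1\kappa/\eta$, where we may take $C_1\ge2N+4$. We choose $\kappa=\eta\delta/C_1$ and exclude this event.

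*Second, major terms can have different slopes only over a short range.* Fix the weights, an active set, and two terms of one equation. The regular positive solutions for that active set form a smooth curve on which $\log c$ is a local coordinate. Let $q$ be the logarithm of the ratio of the two terms' magnitudes. Then $q'=dq/d\log c$ is the difference of their slopes. If both terms are major, $|q|\le\log(1/\kappa)$.

The points at which $q$ takes a given value and $q'\ne0$ are isolated. By (D1), their number is at most a constant $B'$. Changing variables gives
$$\int_{|q|\le\log(1/\kappa)}|q'|\ d\log c\ \le\ 2B'\log(1/\kappa).$$
Now sum over active sets and pairs of terms. For any $\varepsilon'>0$, outside a set of $\log c$ of length $C_2\log(1/\kappa)/\varepsilon'$, the major terms of every equation have slopes within $\varepsilon'$ of one another.

*Third, the remaining contrasts are not anomalous.* At such a contrast, the vector $s$ of local exponents, with $s_0=1$, satisfies the equations defining $V$ up to errors $\varepsilon'$. There are finitely many such linear systems, so $s$ is within $C_3\varepsilon'$ of some $v\in V$. If $C_3\varepsilon'<1$, then $v_0\ne0$.

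Link two nodes whenever they have major terms in a common equation. The space $V$ splits over the components of this graph, and $\dim V\le1$. Therefore $v$ vanishes off the component of $0$. On that component, each link changes $v$ by a factor $1$, $n$ or $1/n$, so $v_j=v_0n^{k_j}$ with $|k_j|\le N$. Every $s_j$ is thus within $C_3(1+n^N)\varepsilon'$ of an allowed value. Taking $\varepsilon'=\varepsilon/[C_3(1+n^N)]$ proves Result 3.

The dependence on $\eta$ cannot be improved in general. Take $n=2$ and one pair from Eq. 5 with unit weights, so that $r_E\sim c^{1/2}$. Add three cells with
$$u_1=c+r_E,\qquad u_2=c,\qquad u_3=r_1-r_2.$$
With relative errors of order $\eta$ in the weights,
$$u_3=O(\eta)\,c^2+(2+O(\eta))\,c\,r_E+(1+O(\eta))\,r_E^2,$$
where the coefficients do not depend on $c$. Cell 3 then has local exponent close to $3$, which is not a power of $2$, throughout $1\ll c\ll\eta^{-2}$.

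In sum, a network of fixed size can hold an exponent between the rungs, but the precision it needs grows at least as a power of the range of contrasts to be covered.

## 5. Analyses of Sublinear States

We now turn to dynamics. On a branch with only rung $0$, all growing gains increase at the same rate and all eigenvalues can be real, as for a single self-inhibiting cell. We shall find that a stable branch on rungs $0$ and $-1$ has, for almost all weights, a weakly damped oscillation whose frequency exponent depends only on $n$. We then work out a cortical example, and show that neither the restriction on the weights nor that on the rungs can be dropped.

### 5.1 When must a sublinear state ring?

Consider a branch whose growing cells form a set $H$ on rung $0$ and a nonempty set $L$ on rung $-1$. Let $\nu$ be the number of cells in $L$ that receive the stimulus or a connection from $H$.

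**Result 4.** *Fix any diagram and any time constants. For almost all weights, every such branch has $\nu\ge1$. If it is stable for all large $c$, then $\mathcal J$ has at least $\nu$ complex-conjugate pairs of eigenvalues, counted with multiplicity, satisfying*
$$|\operatorname{Im}\lambda|\asymp c^{(n^2-1)/(2n^2)},\qquad |\operatorname{Re}\lambda|=O\big(c^{(n-1)/n^2}\big). \tag{7}$$
*Their damping ratios $|\operatorname{Re}\lambda|/|\lambda|$ are therefore $O\big(c^{-(n-1)^2/(2n^2)}\big)$.*

For a circuit obeying Dale's law with one excitatory population, and any number of inhibitory ones, Section 3.2 shows that this covers every branch on which some rate grows sublinearly and none grows faster than linearly.

Silent and constant cells only add diagonal blocks to a block-triangular Jacobian, so we discard them and let $N$ count the growing cells. No unbalanced cell lies in $L$, since it would need an input on rung $-2$. Let $H_0\subseteq H$ be the set of unbalanced cells.

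If $\nu$ were zero, the leading equations of $L$ would be $|L|$ homogeneous linear equations in $a_L$ with a nonzero solution. They would be dependent, contrary to (G1). So $\nu\ge1$.

**The characteristic polynomial.** The gain of cell $i$ has exponent $\gamma_i$, equal to $\gamma_H=1-1/n$ on $H$ and $\gamma_L=\gamma_H/n$ on $L$. Write
$$T^{-1}\Phi W=\operatorname{diag}(c^{\gamma_i})\,M(c).$$
Then $M(c)$ has the same zero entries as $W$. It converges to the matrix $M_{ij}=\phi_iW_{ij}$, where $\phi_i=na_i^{1-1/n}/\tau_i$.

For $0<\theta<1$, put $\omega=\gamma_L+\theta(\gamma_H-\gamma_L)$ and $\lambda=c^\omega\mu$. Expanding in principal minors gives
$$\frac{\det(\lambda-\mathcal J)}{\lambda^N}=\sum_U\det M_{UU}(c)\,(-\mu)^{-|U|}\,c^{(\gamma_H-\gamma_L)(|U\cap H|-\theta|U|)}\,\big(1+O(c^{-\omega})\big). \tag{8}$$
The sum is over sets $U$ of cells. The last factor is $\prod_{i\notin U}(1+1/(\tau_i\lambda))$, so its estimate is uniform on compact sets of $\mu\ne0$.

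Call $U$ *feasible* if it has a permutation $\sigma$ with $W_{i\sigma(i)}\ne0$ for all $i\in U$. The empty set is feasible, and only feasible sets contribute to Eq. 8. For each feasible set, plot the point $(\ell,h)=(|U|,|U\cap H|)$. To each plotted point attach
$$p_{\ell h}(M)=\sum_{|U|=\ell,\ |U\cap H|=h}\det M_{UU}.$$
This is a nonzero polynomial in the allowed entries of $M$, because different sets $U$ contribute different monomials.

**Absence of cancellation.** We claim that, for almost all weights, none of these polynomials vanishes. This needs an argument because $M$ depends on the weights through $a$ as well as directly.

Put $M_{i0}=\phi_ig_i$ and multiply Eq. 4 by $\phi_i$:
$$\sum_{j:\ \rho_j=m_i}M_{ij}a_j-\chi_i\frac n{\tau_i}a_i=0.$$
For given $M_{ij}$ this is a linear system for $a$, with $a_0=1$. Its matrix is obtained from $\partial G/\partial a$ by multiplying row $i$ by $\phi_i/m_i$ and column $j$ by $\rho_j$, so it is invertible. Thus $a$ is a rational function of the $M_{ij}$, and $W_{ij}=M_{ij}/\phi_i(a)$ is a smooth function of them.

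A smooth map between spaces of equal dimension sends null sets to null sets. The zero set of $p_{\ell h}$ therefore gives a null set of weights. There are finitely many choices of $H$ and $L$, so the claim follows.

**The Newton polygon.** Take the upper concave envelope of the plotted points. It starts at $(0,0)$, and its slopes are at most $1$. Points on an edge of slope $1$ come from feasible subsets of $H$. These avoid $H_0$, whose cells receive nothing from $H$. The part of slope $1$ therefore rises by at most $|H\setminus H_0|$.

The envelope as a whole rises farther. Since $\partial G/\partial a$ is invertible, some permutation $\sigma$ selects a nonzero entry in each row. Remove the cells of $H_0$ that $\sigma$ fixes. On the remaining set $U$, every $W_{i\sigma(i)}r_{\sigma(i)}$ is a leading term, so $U$ is feasible.

The cells of $H\setminus H_0$, and the $\nu$ distinguished cells of $L$, all lie in $U$ and have leading terms on rung $0$. So $\sigma$ maps them into $U\cap H$, and
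$$|U\cap H|\ge|H\setminus H_0|+\nu.$$
Hence the edges with slopes strictly between $0$ and $1$ have total rise at least $\nu$.

Let $\theta$ be such a slope, with denominator $b\ge2$ in lowest terms. Divide Eq. 8 by its largest power of $c$ and call the result $F_c(\mu)$. It converges, locally uniformly for $\mu\ne0$, to
$$F(\mu)=\sum_{(\ell,h)\text{ on the edge}}p_{\ell h}(M)\,(-\mu)^{-\ell}.$$
The number of nonzero roots of $F$ equals the horizontal length of the edge. By Hurwitz's theorem, each root $\mu$ gives an eigenvalue $c^\omega(\mu+o(1))$.

The values of $\ell$ on the edge are congruent modulo $b$, so the roots are invariant under rotation by $2\pi/b$. If $b\ge3$, one of them has positive real part and the branch is unstable.

On a stable branch, then, the only slope in $(0,1)$ is $1/2$, and its edge has horizontal length at least $2\nu$. Its roots come in pairs $\pm\mu$, so stability forces them to be purely imaginary. Since
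$$\omega=\frac{\gamma_H+\gamma_L}2=\frac{n^2-1}{2n^2},$$
this proves the first half of Eq. 7.

**The damping.** Put $\xi=c^{-(\gamma_H-\gamma_L)/2}$. At a plotted point off the edge, $h-\ell/2$ is smaller than on the edge by at least $1/2$. Also $c^{-\omega}\le\xi$ for $c\ge1$. Therefore
$$F_c=P_c+O(\xi),$$
where $P_c$ is defined like $F$ but with $M(c)$ in place of $M$.

Fix an annulus centered at $0$ that contains the nonzero roots of $F$ in its interior. The function $P_c$ is even or odd, so its roots in the annulus sum to zero. The sum of the roots of $F_c$ there is
$$\frac1{2\pi i}\oint\mu\,\frac{F_c'(\mu)}{F_c(\mu)}\,d\mu,$$
taken over the boundary. This differs by $O(\xi)$ from the same integral for $P_c$, so it is $O(\xi)$. By stability all these roots have negative real part, so each real part is itself $O(\xi)$. Multiplying by $c^\omega$ gives $|\operatorname{Re}\lambda|=O(c^{\gamma_L})$, which completes the proof.

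### 5.2 The circuit of excitatory, PV and SOM cells

We idealize the wiring described in the Introduction as
$$\begin{aligned}
u_E&=J_{EE}r_E-J_{EP}r_P-J_{ES}r_S+cg_E,\\
u_P&=J_{PE}r_E-J_{PP}r_P-J_{PS}r_S+cg_P,\\
u_S&=J_{SE}r_E,
\end{aligned} \tag{9}$$
with all displayed weights positive. Define
$$D=J_{EP}J_{PE}-J_{EE}J_{PP},\qquad \Delta=J_{ES}J_{PP}-J_{EP}J_{PS},$$
$$a_P=\frac{J_{ES}g_P-J_{PS}g_E}{\Delta},\qquad a_S=\frac{J_{PP}g_E-J_{EP}g_P}{\Delta}.$$

**Result 5.** *Fix the time constants. For almost all weights in Eq. 9, every branch on which $E$ is active has $r_E\asymp c^{1/n}$. There is such a branch that is stable at large $c$ if and only if*
$$\frac{J_{EP}}{J_{PP}}<\frac{g_E}{g_P}<\frac{J_{ES}}{J_{PS}} \tag{10}$$
*and*
$$\Gamma\equiv D+\frac{\tau_P}{\tau_S}\Big(\frac{a_S}{a_P}\Big)^{1-1/n}\frac{J_{SE}J_{EP}J_{PS}}{J_{PP}}>0. \tag{11}$$
*On that branch, $r_P\sim a_Pc$, $r_S\sim a_Sc$ and $r_E\sim(a_Sc)^{1/n}/J_{SE}$.*

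If $E$ is active, it is growing, because it receives the stimulus. The same holds for $P$. Since $r_S=(J_{SE}r_E)^n$, the cell $S$ is one rung above $E$. No term belonging to $E$ is therefore leading in the $E$ or $P$ equation, and $E$ is a leaf of the tree. Only $S$ can be unbalanced, so the other edges do not change rung. Thus $S$, and $P$ if active, lie on rung $0$, and $E$ lies on rung $-1$.

If $P$ is silent, the trace of $\mathcal J$ tends to $+\infty$ and the branch is unstable. If $P$ is active, the leading equations give the stated amplitudes. For $\Delta\ne0$ they define a branch exactly when $a_P,a_S>0$.

On this branch write $x=\Phi_E/\tau_E$, $y=\Phi_P/\tau_P$ and $z=\Phi_S/\tau_S$. Then $x\to\infty$, $x/y\to0$ and $y\asymp z$. The characteristic polynomial $\lambda^3+b_1\lambda^2+b_2\lambda+b_3$ has
$$b_1\sim yJ_{PP},\qquad b_2=xyD+xzJ_{ES}J_{SE}+O(y),\qquad b_3\sim xyzJ_{SE}\Delta.$$
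It follows that
$$b_1b_2-b_3=xy^2J_{PP}\,(\Gamma+o(1)).$$
We discard the null set on which $\Delta=0$ or $\Gamma=0$. The Routh–Hurwitz criterion then gives stability at large $c$ exactly when $\Delta>0$ and $\Gamma>0$. The inequalities $\Delta,a_P,a_S>0$ are together equivalent to Eq. 10. This proves Result 5.

We can also calculate the oscillation. One eigenvalue is $\lambda_0\sim-yJ_{PP}$ and the other two are $o(y)$. The identities
$$b_3=-\lambda_0\lambda_1\lambda_2,\qquad b_1b_2-b_3=-(\lambda_0+\lambda_1)(\lambda_0+\lambda_2)(\lambda_1+\lambda_2)$$
determine their product and sum. On the stable branch this gives
$$|\operatorname{Im}\lambda_{1,2}|\sim\sqrt{\frac{xzJ_{SE}\Delta}{J_{PP}}},\qquad \operatorname{Re}\lambda_{1,2}\sim-\frac{x\Gamma}{2J_{PP}}.$$
The damping bound in Eq. 7 is therefore attained.

For the E/PV pair alone, $D>0$ and the left inequality of Eq. 10 are the conditions $\operatorname{Det}J>0$ and $\Omega_E>0$ of Ahmadian et al. (2013). In that pair they give linear growth, which is stable only if inhibition is fast enough. Adding SOM cells that satisfy the right inequality changes the excitatory exponent to $1/n$. Since $D>0$ implies $\Gamma>0$, it also makes the state stable at sufficiently high contrast for every choice of time constants.

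The missing connections need not be exactly zero for this scaling to appear. Inputs to $S$ from the stimulus, $P$ or $S$, with weights of size $\zeta$, add terms of order $\zeta c^{1-1/n}$ to the rescaled equation for $S$. By the implicit function theorem, the solution persists over $1\ll c\ll\zeta^{-n/(n-1)}$.

### 5.3 Two ways to avoid ringing

The first way is fine tuning. Remove $S$ from Eq. 9, take $D>0$, and impose the exact equality $J_{PP}g_E=J_{EP}g_P$. This is the boundary $\Omega_E=0$ of the two-population SSN. Eliminating $c$ gives
$$Dr_E+J_{PP}r_E^{1/n}=J_{EP}r_P^{1/n}.$$
Letting $r_P\to\infty$ and recovering $c$ from the $P$ equation yields a branch with $r_P\asymp c$ and $r_E\asymp c^{1/n}$. On it, $-\operatorname{Tr}\mathcal J\asymp c^{\gamma_H}$ and $\det\mathcal J\asymp c^{\gamma_H+\gamma_L}$. The squared trace dominates the determinant, so both eigenvalues are real and negative. The exponents are those of Result 4, but there is no oscillation.

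The second way is to use a third rung. We construct a ten-cell example that obeys Dale's law and needs no tuning. Take $n=2$ and unit time constants. Five cells have rates $r_1,\ldots,r_5$, and five more have rates $x=(x_1,\ldots,x_5)$. Their inputs are
$$u_1=c-r_5,\quad u_2=r_1,\quad u_3=r_2-x_5,\quad u_4=r_3,\quad u_5=x_1,\quad u_x=Kx+b\,r_4.$$
We will choose $K$ invertible with $-K^{-1}b=(1,\ldots,1)$.

Place cell 5 on rung $0$, cells 2, 4 and $x$ on rung $-1$, and cells 1 and 3 on rung $-2$. The leading equations can be solved one after another. They give all amplitudes equal to $1$, with invertible Jacobian, so the branch exists.

Put $\lambda+1=2c^{1/4}\mu$. Measure perturbations of cell 5 in units of $1$, of cells 1 and 2 in units of $c^{-1/8}$, and of the other cells in units of $c^{-1/4}$. The eigenvalue problem then converges to
$$\mu v_1=-v_5,\quad \mu v_2=v_1,\quad \mu v_3=v_2,\quad \mu v_4=v_3,\quad \mu v_x=Kv_x+bv_4,\quad \mu v_5=v_{x_1}.$$
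Its characteristic polynomial is $\mu^5d(\mu)+e(\mu)$, where
$$d(\mu)=\det(\mu-K),\qquad \frac{e(\mu)}{d(\mu)}=\big[(\mu-K)^{-1}b\big]_1.$$

Choose $d$ of degree 5 and $e$ of degree 4 by requiring
$$\mu^5d(\mu)+e(\mu)=(\mu+\sigma)^{10},\qquad \sigma=252^{1/5}.$$
Then $e(0)=d(0)\ne0$. Use the observable companion form to write $e/d=f(\mu-K_0)^{-1}b_0$, where $K_0$ has characteristic polynomial $d$ and the row vectors $f$ and $fK_0$ are independent. The vector $x^*=-K_0^{-1}b_0$ satisfies $fx^*=1$. Also $fb_0>0$, since this is the leading coefficient of $e$.

It remains to choose coordinates that satisfy Dale's law. The row vector $(fK_0x^*)f-fK_0$ is nonzero and annihilates $x^*$. Write it as $h_2+\cdots+h_5$, where the $h_j$ form a basis of the annihilator of $x^*$. Use $f,\ f+\zeta h_2,\ \ldots,\ f+\zeta h_5$ as coordinates, with $\zeta>0$ small. Then $x^*$ becomes $(1,\ldots,1)$, and $K_0,b_0$ become $K,b$ with
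$$K_{i1}=\frac4\zeta+O(1),\qquad K_{ij}=-\frac1\zeta+O(1)\quad(j\ge2),\qquad b_i=fb_0+O(\zeta).$$
Fix a sufficiently small $\zeta$. Cells 1–4 and $x_1$ are then excitatory, and the other five are inhibitory.

All ten eigenvalues are asymptotic to $-2\sigma c^{1/4}$. The amplitudes and the limiting matrix depend continuously on the weights. Hence, on an open set of weights, all eigenvalues eventually stay in a narrow sector about the negative real axis.

In sum, on rungs $0$ and $-1$ a stable sublinear state can stay well damped only through fine tuning. With three rungs it can do so on an open set of weights.

## 6. Discussion

We have shown that, for almost all weights, the growth exponents of a finite SSN are integer powers of the single-cell exponent. Which powers are available is decided by the wiring diagram. When every population connects to itself, only linear growth survives at high contrast. A population without such connections can transmit its own nonlinearity, and a feedback loop through it can invert that nonlinearity. Stimulus-driven saturation is not among the generic outcomes, so a true response plateau requires tuning or a mechanism outside Eq. 1.

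In the circuit of Eq. 9, the same E/SOM loop produces both the sublinear excitatory response and an oscillation whose frequency rises with contrast. This is suggestive, since gamma frequency rises with contrast (Ray & Maunsell, 2010) and SOM cells are needed for a visually induced gamma rhythm in mouse cortex (Veit et al., 2017). We have not fitted data, however, and the asymptotic effect develops slowly. For $n=2$ the frequency grows as $c^{3/8}$, while the damping ratio in this circuit falls only as $c^{-1/8}$.

Our results concern steady states and their linear stability, for an input-output function that never saturates. They treat weights as independent, so exact translation invariance counts as tuning, as would any exact relation maintained by plasticity.

Several questions remain. How does the constant in Result 3 grow with $N$, and thus how cheaply can additional cells replace precise weights? What is the smallest circuit with sublinear growth that is well damped on an open set of weights? Can the tree criterion be refined to decide which assignments of rungs can be made stable? And when the steady state gives way to a limit cycle, do time-averaged rates obey a similar restriction?

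## References

Adesnik, H., Bruns, W., Taniguchi, H., Huang, Z. J., & Scanziani, M. (2012). A neural circuit for spatial summation in visual cortex. *Nature, 490*, 226–231.

Ahmadian, Y., & Miller, K. D. (2021). What is the dynamical regime of cerebral cortex? *Neuron, 109*, 3373–3391.

Ahmadian, Y., Rubin, D. B., & Miller, K. D. (2013). Analysis of the stabilized supralinear network. *Neural Computation, 25*, 1994–2037.

Akian, M., Bapat, R., & Gaubert, S. (2004). Min-plus methods in eigenvalue perturbation theory and generalised Lidskii–Vishik–Ljusternik theorem. arXiv:math/0402090.

Baker, C., Zhu, V., & Rosenbaum, R. (2020). Nonlinear stimulus representations in neural circuits with approximate excitatory-inhibitory balance. *PLoS Computational Biology, 16*, e1008192.

Black, H. S. (1934). Stabilized feedback amplifiers. *Bell System Technical Journal, 13*, 1–18.

Holt, C. J., Miller, K. D., & Ahmadian, Y. (2024). The stabilized supralinear network accounts for the contrast dependence of visual cortical gamma oscillations. *PLoS Computational Biology, 20*, e1012190.

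Kouvaritakis, B., & Shaked, U. (1976). Asymptotic behaviour of root-loci of linear multivariable systems. *International Journal of Control, 23*, 297–340.

Kraynyukova, N., & Tchumatchenko, T. (2018). Stabilized supralinear network can give rise to bistable, oscillatory, and persistent activity. *PNAS, 115*, 3464–3469.

Litwin-Kumar, A., Rosenbaum, R., & Doiron, B. (2016). Inhibitory stabilization and visual coding in cortical circuits with multiple interneuron subtypes. *Journal of Neurophysiology, 115*, 1399–1409.

Mahrach, A., Chen, G., Li, N., van Vreeswijk, C., & Hansel, D. (2020). Mechanisms underlying the response of mouse cortical networks to optogenetic manipulation. *eLife, 9*, e49967.

Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic, 68*, 79–94.

Millman, D. J., et al. (2020). VIP interneurons in mouse primary visual cortex selectively enhance responses to weak but specific stimuli. *eLife, 9*, e55130.

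Palmigiano, A., Fumarola, F., Mossing, D. P., Kraynyukova, N., Adesnik, H., & Miller, K. D. (2020). Structure and variability of optogenetic responses identify the operating regime of cortex. bioRxiv 2020.11.11.378729.

Pfeffer, C. K., Xue, M., He, M., Huang, Z. J., & Scanziani, M. (2013). Inhibition of inhibition in visual cortex: The logic of connections between molecularly distinct interneurons. *Nature Neuroscience, 16*, 1068–1076.

Radulescu, O., Vakulenko, S., & Grigoriev, D. (2015). Model reduction of biochemical reactions networks by tropical analysis methods. *Mathematical Modelling of Natural Phenomena, 10*(3), 124–138.

Ray, S., & Maunsell, J. H. R. (2010). Differences in gamma frequencies across visual cortex restrict their possible use in computation. *Neuron, 67*, 885–896.

Rubin, D. B., Van Hooser, S. D., & Miller, K. D. (2015). The stabilized supralinear network: A unifying circuit motif underlying multi-input integration in sensory cortex. *Neuron, 85*, 402–417.

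Savageau, M. A., Coelho, P. M. B. M., Fasani, R. A., Tolla, D. A., & Salvador, A. (2009). Phenotypes and tolerances in the design space of biochemical systems. *PNAS, 106*, 6435–6440.

Sturmfels, B. (1994). Viro's theorem for complete intersections. *Annali della Scuola Normale Superiore di Pisa, 21*, 377–386.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van Vreeswijk, C., & Sompolinsky, H. (1998). Chaotic balanced state in a model of cortical circuits. *Neural Computation, 10*, 1321–1371.

Veit, J., Hakim, R., Jadi, M. P., Sejnowski, T. J., & Adesnik, H. (2017). Cortical gamma band synchronization through somatostatin interneurons. *Nature Neuroscience, 20*, 951–959.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*, 1051–1094.

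Yomdin, Y., & Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
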